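\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normop}[1]{\lVert#1\rVert_{\textup{op}}}
\newcommand{\normf}[1]{\lVert#1\rVert_{\textup{F}}}
\newcommand{\msig}{\boldsymbol{\Sigma}}
\newcommand{\hmsig}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\mg}{\mathbf{G}}
\newcommand{\mj}{\mathbf{J}}
\newcommand{\mk}{\mathbf{K}}
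\newcommand{\mm}{\mathbf{M}}
\newcommand{\muu}{\mathbf{U}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\RTPM}{\mathsf{RTPM}}

\title{Low-Degree Methods Fail for Sparse PCA\\ Beyond the Spiked Identity Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse PCA, we see $n$ samples in $\R^d$ whose covariance has an $s$-sparse top eigenvector and a constant eigengap. Kumar, Sarkar, Tian, and Zhang \cite{KSTZ26} showed that several combinatorial algorithms for this problem break when the rest of the covariance is arbitrary, whereas a truncated power method, like the standard SDP, succeeds with $s^2\cdot\mathrm{polylog}(d)$ samples. The algorithms that break are all built on \emph{local statistics}: sums of terms that each involve only a few of the $d$ variables.

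We ask whether any local statistic succeeds, and prove that none does. For $s\ge d^\alpha$ and $n\le d^{1-\alpha}$, no sum of arbitrary functions of $d^{\Omega(1)}$ variables separates covariances with a sparse spike from covariances with no spike. Local statistics thus need $d^{1-o(1)}$ samples, as if there were no sparsity. For polynomials we nearly determine the degree: when $s=d^{o(1)}$ and $n=\mathrm{poly}(s\log d)$, degree $s^{1-o(1)}$ is necessary, and exhaustive search gives degree $O(s\log d)$. The hard instances are Gaussian, with condition number at most $10$. The low-degree method, a standard predictor of computational thresholds under the spiked identity model, therefore predicts nearly exponential time in $s$ for a problem that is solved in time $O(nd^2)$.
\end{abstract}

\section{Introduction}

Estimating the top eigenvector $\vv$ of a $d$-dimensional covariance $\msig$ takes about $d$ samples in general. Sparse PCA assumes that $\vv$ has at most $s$ nonzero entries \cite{JL09}. This lowers the sample complexity to about $s\log d$ for exhaustive search, and to about $s^2\log d$ for known polynomial-time algorithms. Which algorithms achieve the latter bound depends on what is assumed about $\msig$ on the complement of $\vv$.

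\medskip\noindent\textbf{Models of sparse PCA.} We work with Gaussian versions of the two models compared in \cite{KSTZ26}, up to normalization. In both, we observe $\mx\in\R^{n\times d}$ with i.i.d.\ $N(0,\msig)$ rows, and we write $\hmsig:=\frac1n\mx^\top\mx$.

\begin{model}[Spiked identity model]\label{model:spiked}
$\msig=\id+\vv\vv^\top$ for an $s$-sparse unit vector $\vv$.
\end{model}

\begin{model}[General model]\label{model:general}
The top eigenvector $\vv$ of $\msig$ is $s$-sparse, and $\lambda_2(\msig)\le 0.9\lambda_1(\msig)$.
\end{model}

Under Model~\ref{model:general}, \cite{KSTZ26} present counterexamples to diagonal thresholding, covariance thresholding, and a greedy correlation heuristic. They then show that a restarted version ($\RTPM$) of the truncated power method \cite{YZ13} succeeds with $O(s^2\log s\log d)$ samples in time $O(nd^2)$. The standard semidefinite program (SDP) also succeeds, with $O(s^2\log d)$ samples \cite{dEJL07,VCLR13}.

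\medskip\noindent\textbf{Local statistics.} The three algorithms that fail have a common form.

\begin{definition}\label{def:local}
A statistic $f:\R^{n\times d}\to\R$ is \emph{$D$-local}, written $f\in\Loc_D$, if
\[f(\mx)=\sum_{T\subseteq[d],\ |T|\le D}f_T(\mx_T),\]
where $\mx_T$ consists of the columns of $\mx$ indexed by $T$, and each $f_T$ is any measurable function of at most polynomial growth. We write $\Poly_D\subseteq\Loc_D$ for the polynomials of degree at most $D$ in the entries of $\mx$.
\end{definition}

Diagonal thresholding ranks the $1$-local scores $\hmsig_{ii}$, and greedy correlation ranks the $3$-local scores $(\hmsig^2)_{ij}$ by magnitude. Covariance thresholding forms a matrix with $2$-local entries, and the $\ell$th power of that matrix has $(\ell+1)$-local entries. The class $\Loc_D$ is much larger than these examples. It allows any entrywise nonlinearity followed by any weighted count of subgraphs with $D$ vertices, and each $f_T$ may run an unbounded computation on all $n$ samples of its variables. In contrast, $\RTPM$ repeatedly truncates sums over many variables, and the SDP solves a global optimization problem.

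Each counterexample in \cite{KSTZ26} targets one algorithm, so a better choice of nonlinearity or subgraph might evade all of them. This leads to our question.
\[\text{\emph{Can any local statistic solve sparse PCA under Model~\ref{model:general} with $\mathrm{poly}(s\log d)$ samples?}}\]
There is a reason to expect a positive answer. The low-degree heuristic \cite{Hop18,KWB22} holds that polynomials of logarithmic degree match efficient, noise-tolerant algorithms on natural statistical problems, and sparse PCA is one of its standard examples \cite{HKP17,DKWB24}.

\subsection{Contributions}

We show that the answer is no, even for detecting the spike. Call $\msig$ a \emph{null} if its spectrum lies in $[\frac12,\frac32]$. Call it an \emph{alternative} if the same holds except for one eigenvalue in $[2,5]$, whose eigenvector is $s$-sparse. The SDP and $\RTPM$ tell these apart with $s^2\cdot\mathrm{polylog}(d)$ samples.

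\medskip\noindent\textbf{Local statistics gain almost nothing from sparsity.} Our main result is the following.

\begin{theorem}[Informal, see Theorem~\ref{thm:local}]\label{thm:local_informal}
For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $s\ge d^\alpha$ and $n\le d^{1-\alpha}$. If a $d^c$-local statistic has mean at most $0$ and variance at most $1$ under every null, then its mean is at most $o(1)$ under some alternative.
\end{theorem}

The range of $n$ is essentially optimal, since a polynomial of degree $O(\log d)$ succeeds with $O(d)$ samples without using sparsity. The unknown nuisance covariance is the whole cause of the failure. If $\id$ is the only null, as in Model~\ref{model:spiked}, then degree $O(\log d)$ suffices with $O(s^2\log d)$ samples (Proposition~\ref{prop:upper}).

\medskip\noindent\textbf{Polynomials barely improve on exhaustive search.} For $\Poly_D$ we obtain an explicit tradeoff between degree and sample size.

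\begin{theorem}[Informal, see Theorem~\ref{thm:poly}]
Let $s\le\sqrt d$ and $\theta\in(0,1)$. If $n\ll d^\theta$, the conclusion of Theorem~\ref{thm:local_informal} holds for all polynomials of degree $\ll s^{1-\theta}$.
\end{theorem}

When $s=d^{o(1)}$ and $n=\mathrm{poly}(s\log d)$, we may take $\theta=o(1)$, so degree $s^{1-o(1)}$ is necessary. Summing over all supports gives a successful polynomial of degree $O(s\log d)$. Under the usual correspondence between degree and running time, the low-degree method predicts time $\exp(s^{1-o(1)})$ here, while $\RTPM$ takes time $O(nd^2)$. Both theorems also give barriers for estimating $\vv$ and for spectral tests (Section~\ref{ssec:barrier}).

\medskip\noindent\textbf{Techniques.} Add to $\id$ the adjacency matrix of a random graph with $m$ vertices, edge probability $p$, and edge weight $a$. This creates an eigenvalue near $1+amp$. The mean of a local statistic is a low-degree polynomial in $(m,p)$, and we bound its coefficients using two kinds of nulls.

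Small graphs are nulls for every $p$. This controls the monomials $m^kp^\ell$ in which $\ell$ is noticeably larger than $k$. Large sparse graphs become nulls when we cancel their top eigenvalue with many tiny negative entries, as in the counterexample to covariance thresholding in \cite[Section 3.2]{KSTZ26}. A local statistic can notice this cancellation, because paths in the graph reveal the cancelled direction. We show by a separate interpolation that it cannot exploit it without incurring a large sampling variance. This controls the remaining monomials. A graph of intermediate size is an alternative, yet every nonconstant monomial is negligible there. Finally, a duality argument converts this estimate into a pair of hard priors.

\medskip\noindent\textbf{Scope.} As is usual for low-degree lower bounds, our results concern separation in terms of means and variances. They do not rule out thresholding a statistic whose standard deviation far exceeds its typical fluctuations. Nor can they rule out arbitrary post-processing of many local statistics, since $\hmsig$ itself has $2$-local entries. Our null distribution is not a product measure, so we make no claim about the formal conjecture of \cite{Hop18}, which assumes one.

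\subsection{Related work}

\noindent\textbf{Sparse PCA with general covariances.} The closest results are the counterexamples of \cite[Section 3]{KSTZ26}, which concern three particular algorithms. More recently, \cite{IP26} gave a certification algorithm that does not need a sparse eigenvector. It grows neighborhoods in the graph of large correlations, and runs in time $O(d^2+ds^{O(\log s)})$. The low-degree analyses of \cite{HKP17,BKW20,DKWB24} concern spiked models with isotropic noise.

\medskip\noindent\textbf{Limits of the low-degree heuristic.} Constructions from error-correcting codes refute several formal versions of the low-degree conjecture \cite{HW21,BHJK25,Mao26}. With non-product nulls, \cite{BHJK25} give rotationally invariant matrix ensembles that are distinguished by an eigenvalue but not by low-degree polynomials. Jia and Vijayaraghavan \cite{JV26} prove a similar separation for robust subspace recovery, by testing a scale mixture of Gaussians against one with an atom at the origin. Koehler and Mossel \cite{KM22} separate belief propagation from polynomials for reconstruction on trees. Our separation holds for i.i.d.\ samples from a single well-conditioned Gaussian with a constant eigengap, and the algorithms on the easy side are the standard ones. It also covers $\Loc_D$, which is the class of low coordinate degree functions \cite{Hop18,Kun24} when an entire column counts as one coordinate. Known comparisons of low-degree tests with SDPs \cite{HKP17} and statistical queries \cite{BBH21} assume a product null and a known null, respectively, so they do not apply here.

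\medskip\noindent\textbf{The polynomial method.} Symmetrizing and then applying Markov's inequality is a classical argument \cite{NS94}, and treating the size of a hidden structure as a variable follows \cite{Aar02}. Obtaining hard priors by duality goes back at least to \cite{LNS99}. Our use of many blocks to make a signed dual solution nonnegative is in the spirit of \cite{She18}. Lemma~\ref{lem:dense} is a version of the known fact that dense spikes are invisible at low degree when $n\ll d$ \cite{BKW20}. Its proof uses the Efron--Stein decomposition, as in \cite{Kun24}.

\section{Preliminaries}

\textbf{Notation.} We write $\E_{\msig}$ and $\Var_{\msig}$ for the mean and variance when $\mx$ has $n$ i.i.d.\ $N(0,\msig)$ rows, and $\norm f_{\msig}:=(\E_{\msig}f^2)^{1/2}$. For a prior $\Pi$ on covariances, $\E_\Pi f:=\E_{\msig\sim\Pi}\E_{\msig}f$. For a square matrix $\ma$, we let $\ma_{U\times U}$ be its principal submatrix on $U$, and $\ma[U]$ the result of zeroing its entries outside $U\times U$. For a sign vector $\xi$, the matrix $\ma^\xi$ has entries $\xi_i\xi_j\ma_{ij}$. It has the same spectrum as $\ma$. Throughout, $D\ge1$ is an integer.

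\begin{model}[Detection problem]\label{model:test}
Let $\calH_0(d)$ be the set of $d\times d$ covariances with unit diagonal and spectrum in $[\frac12,\frac32]$. Let $\calH_1(d)$ be the set of those with unit diagonal, $\lambda_1\in[2,5]$, an $s$-sparse top eigenvector, and all other eigenvalues in $[\frac12,\frac32]$. Given $\mx$, we must decide which set contains $\msig$.
\end{model}

Appending an independent variable of variance $\frac74$ turns every matrix in $\calH_0\cup\calH_1$ into an instance of Model~\ref{model:general}. The top eigenvector is then the new coordinate under $\calH_0$, and is orthogonal to it under $\calH_1$. So Model~\ref{model:test} is a special case of estimation under Model~\ref{model:general}.

\begin{definition}\label{def:fool}
A class $\calF$ of statistics is \emph{$\epsilon$-fooled} if there are priors $\Pi_0$ on $\calH_0(d)$ and $\Pi_1$ on $\calH_1(d)$ such that
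\[|\E_{\Pi_1}f-\E_{\Pi_0}f|\le\epsilon\,\bigl(\E_{\msig\sim\Pi_0}\Var_{\msig}f\bigr)^{1/2}\quad\text{for all }f\in\calF.\]
\end{definition}

The right-hand side counts only sampling noise, and omits the variation of $\E_{\msig}f$ from one null to another. It is therefore at most $\epsilon$ times the standard deviation of $f$ under the mixture $\Pi_0$. Hence Definition~\ref{def:fool} implies that the usual low-degree advantage is at most $\epsilon$. It also implies that a statistic in $\calF$ with mean at most $0$ and variance at most $1$ throughout $\calH_0$ has mean at most $\epsilon$ somewhere in $\calH_1$.

\medskip\noindent\textbf{Standard facts.} We use the inequalities of the Markov brothers, a Gaussian integral, and the matrix Bernstein inequality.

\begin{fact}[See \cite{Riv90}]\label{fact:markov}
Let $P(t)=\sum_jP_jt^j$ be a real polynomial of degree at most $r$.
\begin{enumerate}
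\item If $|P|\le1$ on $[-R,R]$, then $|P_j|\le(r/R)^j/j!$.
\item If $|P|\le1$ on $[0,R]$, then $|P'|\le2r^2/R$ on $[0,R]$, and hence $|P_j|\le(2r^2/R)^j$.
\item If $R\ge2r^2$ is an integer and $|P|\le1$ on $\{0,1,\dots,R\}$, then $|P|\le2$ on $[0,R]$.
\end{enumerate}
\end{fact}

The third item follows from the second, since $M:=\max_{[0,R]}|P|$ satisfies $M\le1+r^2M/R$.

\begin{fact}\label{fact:gauss}
Let $\msig\succ0$, and let $\me,\me'$ be symmetric with operator norms less than $\lambda_{\min}(\msig)$. Let $Z,Z'$ be the likelihood ratios of $n$ samples under $\msig+\me$ and $\msig+\me'$ with respect to $\msig$. Then
\[\E_{\msig}[ZZ']=\det(\id-\msig^{-1}\me\msig^{-1}\me')^{-n/2}.\]
\end{fact}

\begin{fact}[From Theorem 1.4, \cite{Tro12}]\label{fact:bernstein}
Let $\ma$ be a symmetric $m\times m$ matrix with zero diagonal and independent entries above the diagonal. If $|\ma_{ij}|\le a$ for all $i,j$, and $\sum_j\E\ma_{ij}^2\le\sigma^2$ for all $i$, then
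\[\Pr\bigl[\normop{\ma-\E\ma}\ge t\bigr]\le2m\exp\left(-\frac{t^2}{2\sigma^2+4at/3}\right).\]
\end{fact}

\section{Counterexamples}\label{sec:counter}

In this section we work on a single block of $u$ variables. For $\calF=\Poly_D$ and $\calF=\Loc_D$, we construct a prior $\pi$ on $\calH_1(u)$ and a finite set $\calN\subseteq\calH_0(u)$ such that
\begin{equation}\label{eq:block}
|\E_\pi f-\E_{\id}f|\le\frac1{20}\max_{\msig\in\calN}\norm f_{\msig}\quad\text{for all }f\in\calF.
\end{equation}
In words, a statistic that responds to the alternatives in $\pi$ must be even larger under some null. Section~\ref{sec:main} deduces our theorems from \eqref{eq:block}.

\subsection{Low-degree polynomials}

We start with polynomials, for which signed cliques suffice.

\begin{proposition}\label{prop:poly}
There is a universal constant $c\in(0,\frac1{80}]$ such that the following holds. If $\theta\in(0,1)$, $s\le u$, $D\le cs^{1-\theta}$, and $n\le cs^{1-\theta}u^\theta$, then \eqref{eq:block} holds for $\calF=\Poly_D$ and some $\pi,\calN$.
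\end{proposition}

\begin{proof}
For $S\subseteq[u]$, signs $\xi$, and $a\in\R$, let $\msig(S,\xi,a)$ have unit diagonal, entries $a\xi_i\xi_j$ for distinct $i,j\in S$, and zeros elsewhere. Its eigenvalues lie in $\{1+a(|S|-1),\,1-a,\,1\}$. Let $\pi$ be the law of $\msig(S,\xi,2/s)$ for uniform $\xi$ and a uniform $S$ of size $s$. Since $s\ge1/c$, this prior is supported on $\calH_1(u)$.

We show that $|\E_\pi f-\E_{\id}f|\le\frac1{40}$ whenever $f\in\Poly_D$ has $\sup_{\msig\in\calH_0(u)}\norm f_{\msig}\le1$. This suffices. The supremum is a norm on a finite-dimensional space, so by compactness of its unit sphere it is at most twice the maximum over some finite $\calN\subseteq\calH_0(u)$.

Expand $f$ in products of Hermite polynomials of the entries of $\mx$. Let $f_{T,\ell}$ collect the terms that have total degree $2\ell$ and involve exactly the columns in $T$. If $\me$ has zero diagonal and $x\sim N(0,\id+\me)$, the Hermite generating function has mean
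\[\E\exp\bigl(\langle t,x\rangle-\tfrac12\norm t_2^2\bigr)=\exp\Bigl(\sum_{i<j}\me_{ij}t_it_j\Bigr).\]
So the mean of a Hermite term under $\id+\me$ is a linear combination of products $\prod\me_{ij}$ over the edges of loopless multigraphs, in which vertex $j$ has degree equal to the term's degree in column $j$. Averaging over $\xi$ removes every term with an odd column degree. Therefore
\[\E_\xi\E_{\msig(S,\xi,a)}f_{T,\ell}=\gamma_{T,\ell}\,a^\ell\,\mathbf 1[T\subseteq S]\]
for constants $\gamma_{T,\ell}$ that vanish unless $|T|\le\ell$. Let $c_{k\ell}$ be the average of $\gamma_{T,\ell}$ over $|T|=k$. The mean of $f$, for uniform $\xi$ and a uniform $S$ of size $m$, is then
\[g(m,a)=\E_{\id}f+\sum_{1\le k\le\ell\le D}c_{k\ell}\binom mk a^\ell.\]
We bound $c_{k\ell}$ in two ways.

First, $\msig(S,\xi,a)\in\calH_0(u)$ when $|a|\le\frac1{2m}$, so $|g(m,a)|\le1$ for these $a$. By Fact~\ref{fact:markov}, $|\sum_kc_{k\ell}\binom mk|\le(2mD)^\ell/\ell!$. Binomial inversion over $m=0,\dots,k$ gives
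\begin{equation}\label{eq:poly1}
|c_{k\ell}|\le2^k(2kD)^\ell/\ell!\le(11D)^\ell.
\end{equation}

Second, take $S=T$ with $|T|=k$, and $a=\frac12(k(n+k))^{-1/2}$. Then $\me:=\msig(T,\xi,a)-\id$ has $\normf\me^2\le\frac k{4(n+k)}$. By Fact~\ref{fact:gauss}, the likelihood ratio with respect to $\id$ has second moment at most $\exp(n\normf\me^2)\le\exp(k/4)$. By Cauchy--Schwarz, $|\gamma_{T,\ell}|a^\ell\le2^k\norm{f_{T,\ell}}_{\id}$. Orthogonality gives $\sum_T\norm{f_{T,\ell}}_{\id}^2\le1$, so
\begin{equation}\label{eq:poly2}
|c_{k\ell}|\le2^ka^{-\ell}\binom uk^{-1/2}\le4^\ell\bigl(k(n+k)\bigr)^{\ell/2}(k/u)^{k/2}.
\end{equation}

It remains to sum $\tau_{k\ell}:=|c_{k\ell}|\binom sk(2/s)^\ell$. Put $\beta:=k/\ell\in(0,1]$. If $\beta\le\theta$, then \eqref{eq:poly1} gives $\tau_{k\ell}\le(22Ds^{\theta-1})^\ell\le(22c)^\ell$. If $\beta>\theta$, then \eqref{eq:poly2}, $\binom sk\le(3s/k)^k$, and $k\le D\le s\le u$ give
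\[\tau_{k\ell}^{2/\ell}\le576\,(n+k)\Bigl(\frac k{s^2}\Bigr)^{1-\beta}u^{-\beta}\le\frac{576(n+D)}{s^{1-\beta}u^\beta}\le\frac{576(n+D)}{s^{1-\theta}u^\theta}\le1152c.\]
Hence $|\E_\pi f-\E_{\id}f|\le\sum_{\ell\ge1}\ell(34\sqrt c)^\ell$, which is at most $\frac1{40}$ for small enough $c$.
\end{proof}

\subsection{Local statistics}

The preceding proof varies the size $a$ of the correlations. The mean of a local statistic need not be a polynomial in $a$, because the statistic can threshold. We therefore fix the possible values of the entries, and vary their probabilities instead.

\begin{proposition}\label{prop:local}
Fix $\eta\in(0,\frac18]$, and let $u$ be sufficiently large in terms of $\eta$. If $s\ge u^{4\eta}$, $n\le u^{1-3\eta}$, and $D\le u^{\eta^3/100}$, then \eqref{eq:block} holds for $\calF=\Loc_D$ and some $\pi,\calN$.
\end{proposition}

We keep these hypotheses for the rest of the section, and $o(1)$ refers to $u\to\infty$, uniformly in $f$. Set
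\[\Lambda:=u^\eta,\qquad m_\star:=\lceil\Lambda^3\rceil,\qquad a:=\frac\Lambda{m_\star},\qquad b:=\frac{4\Lambda}u.\]
Then $b<\frac12\Lambda^{-2}\le a\le\Lambda^{-2}$, $m_\star\le\min\{s,\sqrt u\}$, and $D^4\log u=o(\Lambda)$. Let $\calW$ be the set of symmetric $u\times u$ matrices with zero diagonal and entries in $\{0,\pm a,\pm b\}$, and let
\[\calN:=\{\id+\mw:\mw\in\calW,\ \normop\mw\le\tfrac12\}.\]
Note that $\id+\mw[U]\in\calN$ whenever $\mw\in\calW$ and $|U|\le\frac1{2a}$, and that $2D^2\le\frac1{2a}$.

Fix $f=\sum_Tf_T\in\Loc_D$ with $\max_{\msig\in\calN}\norm f_{\msig}\le1$. For $\mw\in\calW$, define
\[F(\mw):=\sum_{|T|\le D}\E_{(\id+\mw)_{T\times T}}f_T.\]
This equals $\E_{\id+\mw}f$ when $\id+\mw\succ0$, so $|F(\mw)|\le1$ when $\normop\mw\le\frac12$. It is defined on all of $\calW$, because the small principal submatrices of $\id+\mw$ are always positive definite. We need two further bounds on $F$. The first is crude, and serves to discard rare events.

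\begin{lemma}\label{lem:crude}
$|F(\mw)|\le(3u)^D$ for all $\mw\in\calW$.
\end{lemma}

\begin{proof}
The set function $U\mapsto F(\mw[U])$ is a sum of functions of $U\cap T$ with $|T|\le D$. Its M\"obius transform therefore vanishes on sets of size greater than $D$, and
\[F(\mw)=\sum_{|T|\le D}\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(\mw[U]).\]
There are at most $(2u+1)^D$ terms, each of magnitude at most $1$.
\end{proof}

The second bound shows that entries of size $b$ cannot make $F$ large on average when there are few entries of size $a$. This holds even though the small entries may create an eigenvalue of order $\Lambda$.

\begin{lemma}\label{lem:dense}
Let $\ma\in\calW$, and suppose its entries of magnitude $a$ all lie in $V\times V$, where $|V|\le D^2$. Then $|\E_\xi F(\ma^\xi)|\le2$ for uniform $\xi\in\{\pm1\}^u$.
\end{lemma}

\begin{proof}
We condition on the signs in $V$ throughout. Write $\id+\ma^\xi=\msig_0+\me$, where $\msig_0:=\id+\ma^\xi[V]\in\calN$ is now fixed, and the random matrix $\me$ has entries of magnitude at most $b$. Under $\msig_0$, the block $\mx_V$ and the columns outside $V$ are mutually independent.

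For $U\subseteq[u]\setminus V$ with $|U|\le D$, let $Z_U$ be the likelihood ratio of $\mx_{V\cup U}$ under $\msig_0+\me$ with respect to $\msig_0$, both restricted to $V\cup U$, averaged over $\xi$. By independence, $\E_{\msig_0}[Z_U\mid\mx_{V\cup U'}]=Z_{U\cap U'}$. For $T\subseteq[u]\setminus V$ with $|T|\le D$, define
\[\widetilde Z_T:=\sum_{U\subseteq T}(-1)^{|T\setminus U|}Z_U,\qquad\text{and let}\qquad Z:=\sum_T\widetilde Z_T.\]
The conditional mean of $\widetilde Z_T$ given $\mx_{V\cup U}$ is $\widetilde Z_T$ if $T\subseteq U$, and is $0$ otherwise. So the $\widetilde Z_T$ are orthogonal, and $\E_{\msig_0}[Z\mid\mx_{V\cup U}]=\sum_{T\subseteq U}\widetilde Z_T=Z_U$ for $|U|\le D$. Applying this to each summand of $f$, and applying M\"obius inversion to the squared norms, we get
\begin{equation}\label{eq:es}
\E_\xi F(\ma^\xi)=\E_{\msig_0}[Zf],\qquad\norm{\widetilde Z_T}_{\msig_0}^2=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\norm{Z_U}_{\msig_0}^2.
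\end{equation}
Since $\norm f_{\msig_0}\le1$, it suffices to prove that $\norm Z_{\msig_0}^2\le4$.

Fix $T$, restrict all matrices to $V\cup T$, and let $\me'$ be an independent copy of $\me$. For $t\in\mathbb C^T$, put
\[\mk_t:=\bigl((\msig_0)_{V\times V}\bigr)^{-1}\oplus\mathrm{diag}(t),\qquad\my_t:=\mk_t\me\mk_t\me',\qquad\Phi(t):=\E\exp\Bigl(\frac n2\sum_{r\ge1}\frac{\Tr\my_t^r}r\Bigr).\]
On the polydisc $\max_i|t_i|\le\sqrt{8u}$ we have $\normop{\mk_t}^2\le8u$. So the nuclear norm of $\my_t$ is at most
\[8u\normf\me\normf{\me'}\le8u(2D^2b)^2=\frac{512D^4\Lambda^2}u\le\frac1{2n},\]
where we used $n\le u/\Lambda^3$. Thus $\Phi$ is analytic on this polydisc, and $|\Phi|\le\exp(\frac12)\le2$ there.

The exponential in the definition of $\Phi$ is $\det(\id-\my_t)^{-n/2}$, so Fact~\ref{fact:gauss} gives $\Phi(\mathbf 1_U)=\norm{Z_U}_{\msig_0}^2$ for $U\subseteq T$. By \eqref{eq:es}, $\norm{\widetilde Z_T}_{\msig_0}^2$ is the sum of the Taylor coefficients of $\Phi$ over the monomials that contain every $t_i$, $i\in T$.

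Finally, $\Phi$ is even in each $t_i$. Indeed, let $\mj$ be the diagonal matrix that negates coordinate $i\in T$. Negating $t_i$ replaces $\mk_t$ by $\mj\mk_t=\mk_t\mj$. This has the same effect on every $\Tr\my_t^r$ as replacing $\me'$ by $\mj\me'\mj$, which has the same law as $\me'$. So only even exponents occur, and Cauchy's estimates give
\[\norm{\widetilde Z_T}_{\msig_0}^2\le2\Bigl(\sum_{r\ge1}(8u)^{-r}\Bigr)^{|T|}\le2(4u)^{-|T|}.\]
Summing over $T$ yields $\norm Z_{\msig_0}^2\le2(1+\frac1{4u})^u\le4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Given an integer $0\le m\le u$ and $p,q\ge0$ with $p+q\le1$, draw $\ma\in\calW$ as follows. Choose a uniform $S\subseteq[u]$ of size $m$. Independently for each pair inside $S$, let the entry be $a$ with probability $p$, $-b$ with probability $q$, and $0$ otherwise. All other entries are $0$. With $\xi$ uniform, set
\[g(m,p,q):=\E F(\ma^\xi).\]
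For $U\subseteq T$, we have $\Pr[S\cap T=U]=(m)_{|U|}(u-m)_{|T\setminus U|}/(u)_{|T|}$ in falling factorials. Hence $g$ is a polynomial, of degree at most $D$ in $m$ and total degree at most $\binom D2$ in $(p,q)$. We apply Fact~\ref{fact:markov} to one variable at a time, always with $r=D^2$, and we write $B:=8D^4$.

If $m(a^2p+b^2q)\le3/\Lambda$, then Fact~\ref{fact:bernstein} gives
\begin{equation}\label{eq:conc}
\Pr\bigl[\normop{\ma-\E[\ma\mid S]}>\tfrac14\bigr]\le2u\exp(-\Lambda/112)=o\bigl((3u)^{-D}\bigr).
\end{equation}
By Lemma~\ref{lem:crude}, this event contributes $o(1)$ to $g$.

\medskip\noindent\emph{The alternatives.} Take $m=m_\star$, $p=p_\star:=3/\Lambda$, and $q=0$. Then $m_\star a^2p_\star=3a$, so \eqref{eq:conc} applies. Inside $S$, the off-diagonal entries of $\E[\ma\mid S]$ equal $3/m_\star$, so this block has one eigenvalue $3-3/m_\star$, and all others equal $-3/m_\star$. Off the event in \eqref{eq:conc}, Weyl's inequality gives $\id+\ma^\xi\in\calH_1(u)$, with top eigenvector supported in $S$. Let $\pi$ be the law of $\id+\ma^\xi$ conditioned on the complement of that event. Then
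\[\E_\pi f=g(m_\star,p_\star,0)+o(1).\]
Write $g(m,p,0)=\sum_{k,\ell}\gamma_{k\ell}m^kp^\ell$, and note that $\gamma_{00}=\E_{\id}f$. We must show that the terms $\tau_{k\ell}:=|\gamma_{k\ell}|m_\star^kp_\star^\ell$ with $k+\ell\ge1$ sum to $o(1)$.

\medskip\noindent\emph{Small graphs.} If $m\le\lfloor\frac1{2a}\rfloor$, then always $\id+\ma^\xi\in\calN$. So $|g(m,p,0)|\le1$ for these $m$ and all $p\in[0,1]$. Since $\lfloor\frac1{2a}\rfloor\ge\frac1{4a}\ge2D^4$, Fact~\ref{fact:markov} gives $|\gamma_{k\ell}|\le2B^{k+\ell}a^k$. As $am_\star=\Lambda$, we obtain
\begin{equation}\label{eq:small}
\tau_{k\ell}\le4(6B)^{k+\ell}\cdot u^{-\eta(\ell-k)}.
\end{equation}

\medskip\noindent\emph{Large graphs.} Change variables by setting
\[G(m,x,y):=g\Bigl(m,\ \frac x{au},\ \frac{x+y}{bu}\Bigr)=\sum_{k,\ell,j}c_{k\ell j}\,m^kx^\ell y^j.\]
For $x,y\in[0,\Lambda]$, both probabilities are at most $\frac12$. An entry inside $S$ has mean $-y/u$, regardless of $x$. Also $m(a^2p+b^2q)\le ax+b(x+y)\le3/\Lambda$, so \eqref{eq:conc} applies. If $y\le\frac14$, then $\normop\ma\le\frac12$ off the event in \eqref{eq:conc}. Thus $|G|\le2$ on $\{0,\dots,u\}\times[0,\Lambda]\times[0,\frac14]$, and Fact~\ref{fact:markov} gives
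\begin{equation}\label{eq:boxA}
|c_{k\ell j}|\le4B^{k+\ell+j}u^{-k}\cdot\Lambda^{-\ell}.
\end{equation}

We next obtain decay in $j$. Fix $m\in\{0,\dots,u\}$ and $y\in[0,\Lambda]$. The law of an entry inside $S$ is $\nu_y+x\omega$. Here $\nu_y$ is a probability measure on $\{0,-b\}$, and
\[\omega:=\frac{\delta_a-\delta_0}{au}+\frac{\delta_{-b}-\delta_0}{bu}\]
is a signed measure of total variation norm at most $1$. Given $S$, expand the product of these laws in powers of $x$. The coefficient of $x^\ell$ in $G$ is then an average over $S$ of a sum of at most $u^{2\ell}$ integrals of $\E_\xi F(\ma^\xi)$. In each integral, $\ell$ chosen pairs follow $\omega$, and the other pairs in $S$ follow $\nu_y$. Only the chosen pairs can take the value $a$. We may assume $\ell\le\binom D2$, since otherwise the coefficient is zero, and then the chosen pairs touch at most $D^2$ vertices. By Lemma~\ref{lem:dense}, the coefficient of $x^\ell$ has magnitude at most $2u^{2\ell}$. Applying Fact~\ref{fact:markov} in $m$ and $y$ gives
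\begin{equation}\label{eq:boxC}
|c_{k\ell j}|\le4B^{k+\ell+j}u^{-k}\cdot u^{2\ell}\Lambda^{-j}.
\end{equation}

Take the geometric mean of \eqref{eq:boxA} and \eqref{eq:boxC} with weights $1-\frac\eta4$ and $\frac\eta4$. Since $-\eta(1-\frac\eta4)+\frac\eta2\le-\frac{\eta^2}4$,
\[|c_{k\ell j}|\le4B^{k+\ell+j}u^{-k}u^{-\eta^2(\ell+j)/4}.\]
Now $g(m,p,0)=G(m,aup,-aup)$ as polynomials. So $\gamma_{k\ell}$ is $(au)^\ell$ times a signed sum of the $\ell+1\le2^\ell$ coefficients $c_{k\ell'j}$ with $\ell'+j=\ell$. Using $aup_\star=3u/m_\star$, we obtain
\begin{equation}\label{eq:large}
\tau_{k\ell}\le4(6B)^{k+\ell}\cdot(u/m_\star)^{\ell-k}u^{-\eta^2\ell/4}.
\end{equation}

\medskip\noindent\emph{Combining the bounds.} Consider the factors that multiply $4(6B)^{k+\ell}$ in \eqref{eq:small} and \eqref{eq:large}, and recall that $\sqrt u\le u/m_\star\le u$.
\begin{itemize}
\item If $\ell\le k$, the factor in \eqref{eq:large} is at most $u^{-\eta^2k/4}$.
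\item If $0<\ell-k\le\eta^2\ell/8$, the factor in \eqref{eq:large} is at most $u^{-\eta^2\ell/8}$.
\item If $\ell-k>\eta^2\ell/8$, the factor in \eqref{eq:small} is at most $u^{-\eta^3\ell/8}$.
\end{itemize}
In all cases, $\tau_{k\ell}\le4(6Bu^{-\eta^3/16})^{k+\ell}$. Since $6B\le48u^{\eta^3/25}$, the sum over $k+\ell\ge1$ is $o(1)$. This proves \eqref{eq:block} for large $u$.
\end{proof}

\section{Main Results}\label{sec:main}

In Section~\ref{ssec:detect}, we convert \eqref{eq:block} into hard priors and prove our two main theorems. In Section~\ref{ssec:barrier}, we derive consequences for estimators and spectral tests.

\subsection{Hard priors for detection}\label{ssec:detect}

By duality, \eqref{eq:block} expresses $\pi$ as a signed combination of nulls, as far as $\calF$ can tell. We make this combination nonnegative by hiding the block among many others. For this we need a standard fact about random linear codes.

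\begin{lemma}\label{lem:code}
Let $L=40D$. There is a random $\zeta\in\{0,1\}^L$ that always has at least $L/10$ ones, and in which any $D+1$ bits are independent and uniform.
\end{lemma}

\begin{proof}
Draw $\mg\in\mathbb F_2^{L\times L/2}$ and $z\in\mathbb F_2^L$ uniformly. At most $2^{0.47L}$ vectors have weight at most $L/10$. Each of them lies in $z+\mathrm{range}(\mg)$ with probability at most $2^{-L/2}$, and each nonzero one lies in $\ker(\mg^\top)$ with probability $2^{-L/2}$. Since $2\cdot2^{-0.03L}<1$, some $(\mg,z)$ avoids all of these events. Any $L/10\ge D+1$ rows of this $\mg$ are linearly independent. Take $\zeta$ uniform on $z+\mathrm{range}(\mg)$.
\end{proof}

\begin{lemma}\label{lem:amplify}
Let $\calF$ be $\Poly_D$ or $\Loc_D$, and suppose \eqref{eq:block} holds in dimension $u$. Then $\calF$ is $D^{-1/2}$-fooled in every dimension $d\ge40Du$.
\end{lemma}

\begin{proof}
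In dimension $u$, embed $\calF$ diagonally in the direct sum of the spaces $L^2(N(0,\msig)^{\otimes n})$, $\msig\in\calN$, with the maximum norm. By \eqref{eq:block} and the Hahn--Banach theorem, there are functions $g_{\msig}$ with $\sum_{\msig}\norm{g_{\msig}}_{\msig}\le\frac1{20}$ such that $\E_\pi f-\E_{\id}f=\sum_{\msig}\E_{\msig}[g_{\msig}f]$ on $\calF$. Choose a distribution $\rho$ on $\calN$ with $\rho(\msig)\ge20\norm{g_{\msig}}_{\msig}$, and put $h_{\msig}:=g_{\msig}/\rho(\msig)$ on its support. Then
\begin{equation}\label{eq:dual}
\E_\pi f=\E_{\id}f+\E_{\msig\sim\rho}\E_{\msig}[h_{\msig}f]\ \text{ for all }f\in\calF,\qquad\norm{h_{\msig}}_{\msig}\le\tfrac1{20}.
\end{equation}

Now choose $L:=40D$ disjoint blocks of size $u$ in $[d]$. Any remaining variables are independent standard Gaussians. Define an experiment $\calR$ as follows. Draw $\zeta$ from Lemma~\ref{lem:code}. Independently for each block $i$, set $\msig_i=\id$ if $\zeta_i=1$, and draw $\msig_i\sim\rho$ if $\zeta_i=0$. Then sample $\mx$ from the resulting block-diagonal covariance $\msig\in\calH_0(d)$. Let $\calR_i$ be the same experiment with $\msig_i$ replaced by an independent draw from $\pi$, so that $\msig\in\calH_1(d)$. Writing $\mx^{(i)}$ for the columns in block $i$, define under $\calR$
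\[H_i:=\begin{cases}2&\text{if }\zeta_i=1,\\2h_{\msig_i}(\mx^{(i)})&\text{if }\zeta_i=0.\end{cases}\]
We claim that, in dimension $d$,
\begin{equation}\label{eq:reweight}
\E_{\calR_i}f=\E_{\calR}[H_if]\quad\text{for all }f\in\calF.
\end{equation}
By linearity, we may assume that $f$ depends on at most $D$ columns. Block $i$ and the blocks containing these columns number at most $D+1$, so they are mutually independent in both experiments. Integrating out everything except block $i$ leaves the same function $\tilde f\in\calF$ of $\mx^{(i)}$ on both sides. Since $\zeta_i$ is uniform, \eqref{eq:reweight} reduces to \eqref{eq:dual} for $\tilde f$.

Let $H:=\frac1L\sum_iH_i$ and $\phi:=\E_{\calR}[H\mid\zeta,\msig]$. At least $L/10$ of the $H_i$ equal $2$, and the others have conditional mean at least $-\frac1{10}$. So $\phi\ge\frac1{10}$ always. Taking $f=1$ in \eqref{eq:reweight} gives $\E_{\calR}\phi=1$. We may therefore define $\Pi_0$ as the law of $\msig$ under $\calR$ reweighted by $\phi$. Define $\Pi_1$ as the law of $\msig$ under $\calR_i$ for a uniform $i\in[L]$. By \eqref{eq:reweight},
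\[\E_{\Pi_1}f-\E_{\Pi_0}f=\E_{\calR}[(H-\phi)f]=\E_{\calR}[(H-\phi)(f-\E_{\msig}f)].\]
Given $(\zeta,\msig)$, the $H_i$ are independent with variances at most $\frac1{100}$, so $\E_{\calR}(H-\phi)^2\le\frac1{100L}$. Also $\E_{\calR}\Var_{\msig}f\le10\,\E_{\msig\sim\Pi_0}\Var_{\msig}f$, because $\phi\ge\frac1{10}$. By Cauchy--Schwarz, Definition~\ref{def:fool} holds with $\epsilon=(10L)^{-1/2}\le D^{-1/2}$.
\end{proof}

The law of the variables outside the blocks plays no role in this proof. All results in this section therefore persist if we append the variable of variance $\frac74$ described after Model~\ref{model:test}, in which case every covariance involved satisfies Model~\ref{model:general}.

\begin{theorem}\label{thm:local}
For every $\alpha\in(0,1)$ there are $c=\Omega(\alpha^3)$ and $N_0$ such that the following holds. If $d\ge N\ge N_0$, $s\ge N^\alpha$, $n\le N^{1-\alpha}$, and $D=\lfloor N^c\rfloor$, then $\Loc_D$ is $D^{-1/2}$-fooled.
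\end{theorem}

\begin{proof}
Set $\eta:=\alpha/8$, $c:=\eta^3/200$, and $u:=\lfloor N/(40D)\rfloor$. For large $N$ we have $u\ge N^{1-2c}\ge\sqrt N$. Hence $D\le u^{\eta^3/100}$, $s\ge u^{4\eta}$, and $u^{1-3\eta}\ge N^{1-2c-3\eta}\ge n$. Apply Proposition~\ref{prop:local} and Lemma~\ref{lem:amplify}.
\end{proof}

Taking $N=d$ gives Theorem~\ref{thm:local_informal}. Taking $N=s^{C+1}$ and $\alpha=\frac1{C+1}$ covers smaller sparsities: for every constant $C$ and all $d\ge s^{C+1}$, statistics of locality $s^{\Omega(1)}$ fail with $s^C$ samples. We have not optimized $c$.

\begin{theorem}\label{thm:poly}
There is a universal constant $c>0$ such that the following holds. If $\theta\in(0,1)$, $s\le\sqrt d$, $n\le cd^\theta$, and $D\le cs^{1-\theta}$, then $\Poly_D$ is $D^{-1/2}$-fooled.
\end{theorem}

\begin{proof}
Take $c$ from Proposition~\ref{prop:poly}, so that $80D\le s^{1-\theta}$. Let $u:=\lfloor d/(40D)\rfloor\ge d/(80D)$. Then $u\ge s$ and $s^{1-\theta}u^\theta\ge(80Du)^\theta\ge d^\theta$. Apply Proposition~\ref{prop:poly} and Lemma~\ref{lem:amplify}.
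\end{proof}

\subsection{Barrier for estimators and spectral tests}\label{ssec:barrier}

In this section, $\calF_D$ denotes either $\Loc_D$ under the hypotheses of Theorem~\ref{thm:local}, or $\Poly_D$ under those of Theorem~\ref{thm:poly}. In both cases, a product of members of $\calF_{D_1}$ and $\calF_{D_2}$ lies in $\calF_{D_1+D_2}$.

We first rule out weak recovery of $\vv$. Dividing by a norm is not a local operation, so we normalize estimators through a moment. The case $k=1$ below covers estimates of $\pm\vv$, and the case $k=d$ covers estimates of $\vv\vv^\top$.

\begin{corollary}\label{cor:estimate}
Let $\muu(\mx)\in\R^{d\times k}$ have entries in $\calF_{\lfloor D/2\rfloor}$, and suppose $\E_{\msig}\normf\muu^4\le1$ for all $\msig\in\calH_0(d)$. Then some $\msig\in\calH_1(d)$, with top eigenvector $\vv$, has $\E_{\msig}\norm{\muu^\top\vv}_2^2\le D^{-1/2}$.
\end{corollary}

\begin{proof}
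We use the notation from the proof of Lemma~\ref{lem:amplify}. Let $f_i\in\calF_D$ be the squared Frobenius norm of the rows of $\muu$ in block $i$. Under $\calR_i$, the vector $\vv$ is supported in block $i$, so $\norm{\muu^\top\vv}_2^2\le f_i$. By \eqref{eq:reweight} and Cauchy--Schwarz,
\[\E_{\Pi_1}\norm{\muu^\top\vv}_2^2\le\frac1L\sum_i\E_{\calR}[H_if_i]\le\frac1L\Bigl(\E_{\calR}\sum_iH_i^2\Bigr)^{1/2}\Bigl(\E_{\calR}\sum_if_i^2\Bigr)^{1/2}\le\frac2{\sqrt L}\le D^{-1/2}.\]
Here we used $\E_{\calR}H_i^2\le4$ and $\sum_if_i^2\le\normf\muu^4$.
\end{proof}

We next consider tests that compute the norm of a matrix with local entries. Examples are $\hmsig$ after any entrywise nonlinearity of polynomial growth, and low-degree matrix polynomials in such matrices.

\begin{corollary}\label{cor:spectral}
Let $k\ge2$, $\ell:=\lceil\log_2k\rceil$, and $2\ell D'\le D$. Let $\mm(\mx)$ be a symmetric $k\times k$ matrix with entries in $\calF_{D'}$, and suppose $\E_{\msig}\normop\mm^{4\ell}\le4$ for all $\msig\in\calH_0(d)$. Then under some $\msig\in\calH_1(d)$, we have $\normop\mm\le2$ with probability at least $1-4/k$.
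\end{corollary}

\begin{proof}
The statistic $f:=\Tr\mm^{2\ell}\in\calF_D$ has $\norm f_{\msig}\le2k$ on $\calH_0(d)$. By Definition~\ref{def:fool}, $\E_{\Pi_1}f\le4k$. Markov's inequality gives $\Pr_{\Pi_1}[\normop\mm>2]\le4k/4^\ell\le4/k$.
\end{proof}

The moment hypothesis holds, for instance, if the entries of $\mm$ are bounded by $k$ in magnitude and the test ``$\normop\mm>1$'' has type I error at most $k^{-8\ell}=\exp(-O(\log^2k))$. For $k=\mathrm{poly}(d)$, the SDP attains this error under both hypotheses with $O(s^2\log^2d)$ samples.

Our results show that one layer of local nonlinearities, followed by a low-degree polynomial, is not enough under Model~\ref{model:general}. The $O(\log s)$ rounds of truncation in $\RTPM$ are enough. We leave open whether a constant number of such rounds can succeed with $\mathrm{poly}(s\log d)$ samples.

\appendix
\section{Upper bounds}

For completeness, we verify the upper bounds quoted in the introduction. The arguments are standard.

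\medskip\noindent\textbf{Efficient algorithms.} The SDP test of \cite{BR13} computes
\[\mathrm{SDP}(\hmsig):=\max\Bigl\{\langle\hmsig,\my\rangle:\my\succeq0,\ \Tr\my=1,\ \sum_{i,j}|\my_{ij}|\le s\Bigr\}.\]
We have $\mathrm{SDP}(\msig)\le\frac32$ on $\calH_0$. On $\calH_1$, the matrix $\vv\vv^\top$ is feasible, so $\mathrm{SDP}(\msig)\ge2$. Moreover,
\[|\mathrm{SDP}(\hmsig)-\mathrm{SDP}(\msig)|\le s\max_{i,j}|\hmsig_{ij}-\msig_{ij}|.\]
By Bernstein's inequality, thresholding at $\frac74$ errs with probability at most $\delta$ once $n\ge Cs^2\log(d/\delta)$. The test also tolerates Ornstein--Uhlenbeck noise of any constant rate below $1$, after adjusting $C$ and the threshold, since such noise only scales $\msig-\id$ by a constant.

Alternatively, after rescaling the data by a constant, Theorem 1 of \cite{KSTZ26} shows that $\RTPM$ uses $O(s^2\log s\log(d/\delta))$ samples and $O(nd^2)$ time to return a unit vector $\mathbf u$ with $\langle\mathbf u,\vv\rangle^2\ge0.9$, with probability $1-\delta$ under $\calH_1$. Then $\mathbf u^\top\msig\mathbf u\ge1.8$, whereas every unit vector gives at most $1.5$ under $\calH_0$. Fresh samples distinguish the two cases.

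\medskip\noindent\textbf{Polynomials.} Say that $f$ \emph{separates} one set of covariances from another if $\E_{\msig}f\ge d$ on the first and $\norm f_{\msig}\le1/d$ on the second. For $d\ge2$, a class containing a statistic that separates $\calH_1$ from $\calH_0$ is not $1$-fooled.

\begin{proposition}\label{prop:upper}
For a sufficiently large universal constant $C$, the following hold.
\begin{enumerate}
\item If $n\ge Cd$, a polynomial of degree $O(\log d)$ separates $\calH_1(d)$ from $\calH_0(d)$.
\item If $n\ge Cs\log d$, a polynomial of degree $O(s\log d)$ separates $\calH_1(d)$ from $\calH_0(d)$.
\item If $n\ge Cs^2\log d$, a polynomial of degree $O(\log d)$ separates both $\calH_1(d)$ and Model~\ref{model:spiked} from $\{\id\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first two items, take $m=d$ and $m=s$ respectively. Let $\ell:=\lceil30\log(d\binom dm)\rceil$ and
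\[f:=\sum_{|T|=m}\Tr\bigl[(\tfrac47\hmsig_{T\times T})^\ell\bigr].\]
By Gaussian concentration, the operator norm of an $n\times m$ standard Gaussian matrix has $L^{4\ell}$ norm at most $\sqrt n+\sqrt m+O(\sqrt\ell)$. So under $\calH_0$, each $\normop{\hmsig_{T\times T}}$ has $L^{2\ell}$ norm at most $1.6$, and $\norm f_{\msig}\le m\binom dm(\frac{32}{35})^\ell\le1/d$. Under $\calH_1$, keep one $T$ that contains the support of $\vv$. Jensen's inequality gives $\E_{\msig}f\ge\E_{\msig}(\frac47\vv^\top\hmsig\vv)^\ell\ge(\frac87)^\ell\ge d$.

For the third item, let $\ell:=\lceil2\log_2d\rceil$ and $f:=\sum_{i,j}(2s(\hmsig-\id)_{ij})^{2\ell}$. Under $\id$, Bernstein's inequality shows that each entry of $\hmsig-\id$ has $L^{4\ell}$ norm $O(\sqrt{\ell/n})\le\frac1{4s}$. So $\norm f_{\id}\le d^24^{-\ell}\le1/d$. Under either alternative, $1\le\vv^\top(\msig-\id)\vv\le s\max_{i,j}|(\msig-\id)_{ij}|$, and Jensen's inequality gives $\E_{\msig}f\ge4^\ell\ge d$.
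\end{proof}

\end{document}
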